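# Dynamics of the Parallel Algorithm for Smooth Inconsistent Quasiconvex Feasibility Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which vector fields can drive the parallel subgradient projections algorithm of Censor and Segal when $m\ge2$ quasiconvex inequalities in $\mathbb R^n$, $n\ge2$, are solvable separately but not together. The functions are assumed to satisfy a Hölder condition, to be $C^2$ with nonzero gradient where they are nonnegative, and to have a coercive maximum. The field then has positive divergence. Locally, and in the plane on any disc, this is the only restriction: every smooth field with positive divergence is obtained exactly, even from convex functions. The Lorenz system is obtained on any ball. We also prove that sufficiently small relaxation parameters with infinite sum make the iterates converge, on every such problem, if and only if $\min\{m,n\}=2$. The planar case rests on a discrete Bendixson theorem whose stepsize bound is optimal up to a factor of two.

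## 1 Introduction

This paper concerns the parallel algorithm of Censor and Segal [9, Algorithm 17] for the *quasiconvex feasibility problem* (QFP). Given continuous quasiconvex functions $f_1,\dots,f_m$ on $\mathbb R^n$, the QFP asks for a point at which none of them is positive. The algorithm iterates

$$x^{k+1}=x^k-\lambda_kV(x^k),\qquad V(x)=\sum_{i=1}^m\alpha_i\left(\frac{f_i^+(x)}{L_i}\right)^{1/\beta_i}t_i(x).\tag{1}$$

Here $f_i^+=\max\{f_i,0\}$, the $\alpha_i$ are weights, $L_i$ and $\beta_i$ are Hölder constants and degrees, and $t_i(x)$ is an outer unit normal to the level set of $f_i$ through $x$. Convergence is proved in [9] when a solution exists. As far as we know, later work on these methods keeps that assumption, see, e.g., Nimana and Petrot [18] and Hu, Li, Yu and Yip [16].

For parallel *orthogonal* projections the inconsistent case is well understood. There $V$ is the gradient of a convex proximity function, and the iterates converge to a least-squares solution whenever one exists, see, e.g., Combettes [11] and the review of Censor and Zaknoon [10]. With subgradient steps this structure is lost. Butnariu, Censor, Gurfil and Hadar [8] pointed out the lack of a theory for simultaneous subgradient projections on inconsistent convex problems. They obtained guarantees for a different method, which uses only the most violated constraints.

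We therefore ask *which vector fields have the form (1)*. Single subgradient projectors of the classical type were characterized by Bauschke, Wang, Wang and Xu [3], but we have not found this question in the literature. It is suggested by the Sonnenschein–Mantel–Debreu theorem, see Debreu [12], according to which almost nothing of individual convex preferences survives the summation of demands. Since sums of quasiconvex functions need not be quasiconvex, one might expect the same of (1).

In fact one property survives, because each step length in (1) is constant along the corresponding level surface. For inconsistent problems that satisfy the smoothness, Hölder and coercivity conditions of Definition 1 we prove the following.

* The field $V$ has positive divergence (Proposition 8). Conversely, a smooth field with positive divergence has the form (1) near any given point, and on any given disc if $n=2$. If the divergence is constant, this holds on any ball in any dimension (Theorem 15 and Corollary 16).
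* If $n=2$ or $m=2$, the whole sequence of iterates converges for sufficiently small relaxation parameters with infinite sum. The parameters need not tend to zero (Theorems 10 and 11).
* For all $m,n\ge3$ there are a problem with convex functions and an open set of starting points for which no parameters in $(0,2]$ with infinite sum give convergence (Theorem 17).

Section 2 collects definitions and two known tools. Section 3 contains the divergence inequality and the convergence theorems, and compares them with earlier results on planar flows. Section 4 constructs problems with a prescribed field.

## 2 Background and Preliminaries

Throughout, $m,n\ge2$, and *smooth* means $C^\infty$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $e_1,\dots,e_n$ for the standard basis, and $B_R$ for the closed ball of radius $R$ about the origin. Our references for Sobolev spaces and for Lipschitz and BV functions are Adams and Fournier [1] and Evans and Gariepy [14].

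A *problem* consists of continuous quasiconvex functions $f_1,\dots,f_m$ on $\mathbb R^n$, weights $\alpha_i>0$ with sum one, and numbers $L_i>0$ and $\beta_i\in(0,1]$. Put $D_i=\{x\mid f_i(x)\le0\}$. The problem is *inconsistent* if $\bigcap_iD_i=\emptyset$.

**Definition 1 (Regular problem)** *A problem is regular if*

*(i) each $f_i$ is $C^2$, with nonzero gradient, on an open set containing $\{x\mid f_i(x)\ge0\}$;*

*(ii) each $D_i$ is nonempty, and $|f_i(x)-f_i(y)|\le L_i\|x-y\|^{\beta_i}$ for all $x\in\mathbb R^n$ and $y\in D_i$;*

*(iii) $\max_if_i(x)\to\infty$ as $\|x\|\to\infty$.*

**Definition 2 (Field and equilibria)** *For a regular problem let $r_i=(f_i^+/L_i)^{1/\beta_i}$ and $t_i=\nabla f_i/\|\nabla f_i\|$. The field of the problem is*

$$V=\sum_{i=1}^m\alpha_ir_it_i,\tag{2}$$

*where $r_it_i=0$ on $D_i$. A zero of $V$ is called an equilibrium.*

For $x\notin D_i$, the vector $t_i(x)$ is the only unit vector in the star-subdifferential used in [9], so (2) is the field in (1). Since $1/\beta_i\ge1$, condition (i) makes $V$ locally Lipschitz. Quasiconvexity gives, for $x\notin D_i$,

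$$f_i(y)\le f_i(x)\ \Longrightarrow\ \langle t_i(x),y-x\rangle\le0.\tag{3}$$

The second inequality is strict when the first is, because strict level sets are open. Consequently, at an equilibrium of an inconsistent problem the violated constraints cannot all be improved at once.

### 2.1 Konnov's inequality and bounded iterates

Let $x\notin D_i$ and $y\in D_i$. By (ii) we have $f_i(y+r_i(x)t_i(x))\le f_i(x)$, so (3) yields the inequality of Konnov [17],

$$\langle t_i(x),x-y\rangle\ge r_i(x).\tag{4}$$

**Lemma 3** *For a regular problem there is an $R_0$ such that $x-\lambda V(x)\in B_R$ whenever $R\ge R_0$, $x\in B_R$ and $0\le\lambda\le1$.*

**Proof.** Choose $y^i\in D_i$, and put $Y=\max_i\|y^i\|$ and $p=(\sum_i\alpha_ir_i^2)^{1/2}$. Then $\|V\|\le p$, and (4) gives $\langle V(x),x\rangle\ge p(x)^2-Yp(x)$. If $p(x)\ge2Y$, it follows that

$$\|x-\lambda V(x)\|^2\le\|x\|^2-\lambda(1-\lambda)p(x)^2\le\|x\|^2.$$

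By (iii), the set where $p<2Y$ lies in some ball $B_{R_1}$, and its points move by at most $2Y$. Take $R_0=R_1+2Y$. ■

### 2.2 Andersén's result

**Definition 4 (Shear)** *A shear is a field $x\mapsto\langle a,x\rangle^db$, where $a\ne0$, $\langle a,b\rangle=0$, and $d\ge0$ is an integer.*

Shears are divergence-free. The next proposition goes back to Andersén [2], who worked over the complex numbers. We include a proof of the real version.

**Proposition 5** *Every divergence-free polynomial vector field on $\mathbb R^n$ is a finite sum of shears.*

**Proof.** Constant fields are shears, so it suffices to treat homogeneous fields of degree $d\ge1$. On homogeneous polynomials of a given degree use the inner product $[p,q]=p(\partial)q$, extended to fields by summing over components. It satisfies

$$[p,\langle a,\cdot\rangle^d]=d!\,p(a),\qquad[x_jp,q]=[p,\partial_jq].$$

Let $Z$ be divergence-free, homogeneous of degree $d$, and orthogonal to all shears of that degree. By the first identity, $Z(a)$ is parallel to $a$ for every $a$, so $x_1Z_j=x_jZ_1$ for all $j$. Hence $x_1$ divides $Z_1$, and $Z(x)=q(x)x$ for a polynomial $q$. The second identity gives $[Z,Z]=[q,\operatorname{div}Z]=0$. ■

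## 3 Convergence of the parallel algorithm in the inconsistent case

We allow a range of relaxation parameters that includes both the intervals $[\varepsilon_1,2-\varepsilon_2]$ of [9] and vanishing sequences.

**Algorithm 6**

**Initialization:** *Choose $x^0\in\mathbb R^n$.*

**Iterative step:** *Put $x^{k+1}=x^k-\lambda_kV(x^k)$, with $V$ as in (2).*

**Relaxation parameters:** *$0<\lambda_k\le2$ for all $k$, and $\sum_k\lambda_k=\infty$.*

A limit $x^*$ of the iterates must be an equilibrium. Otherwise $\langle x^k-x^{k+1},V(x^*)\rangle\ge\lambda_k\|V(x^*)\|^2/2$ for large $k$, and summation gives a contradiction.

**Definition 7 (Convergence under small relaxation)** *Algorithm 6 converges under small relaxation on a given problem if, for every $R$, there is a $\bar\lambda>0$ such that each of its sequences with $x^0\in B_R$ and $\sup_k\lambda_k\le\bar\lambda$ converges to an equilibrium.*

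By Lemma 3, applied to a tail of the sequence, this property also gives convergence from every starting point when $\lambda_k\to0$.

**Proposition 8** *The field of a regular problem satisfies*

$$\operatorname{div}V(x)\ge\sum_{i:\,f_i(x)>0}\alpha_i\|\nabla r_i(x)\|\quad\text{for almost all }x.\tag{5}$$

*If the problem is inconsistent, then on every ball $\operatorname{div}V\ge c$ almost everywhere, for some $c>0$.*

**Proof.** The hypersurface $\{f_i=0\}$ has measure zero, and $r_it_i$ vanishes on $\{f_i<0\}$. On $\{f_i>0\}$ the vector $\nabla r_i$ is a positive multiple of $t_i$, so

$$\operatorname{div}(r_it_i)=\|\nabla r_i\|+\frac{r_i}{\|\nabla f_i\|}\sum_{j=1}^{n-1}\langle\nabla^2f_i\,b_j,b_j\rangle,$$

where $b_1,\dots,b_{n-1}$ is an orthonormal basis of $t_i(x)^\perp$. If a term of this sum were negative, then $f_i(x\pm\varepsilon b_j)<f_i(x)$ for small $\varepsilon>0$, contrary to quasiconvexity. This proves (5). In the inconsistent case the right-hand side of (5) is lower semicontinuous and positive everywhere, so it has a positive minimum on each closed ball. ■

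The step length of [9] is essential here. For a convex function $f$ of one coordinate, the classical subgradient step $f^+\nabla f/\|\nabla f\|^2$ has divergence $1-ff''/(f')^2$ where $f>0$, and this can be negative.

In the plane, Bendixson's criterion [7] now excludes periodic solutions of $\dot x=-V(x)$. The next theorem gives convergence of the discrete iteration, without any assumption on the set of zeros of $V$.

**Theorem 9** *Let $K\subset\mathbb R^2$ be a closed disc, and let $V:K\to\mathbb R^2$ be Lipschitz with constant $M$ and satisfy $\operatorname{div}V\ge c>0$ almost everywhere. If a sequence in $K$ satisfies $x^{k+1}=x^k-\lambda_kV(x^k)$ with*

$$0<\lambda_k\le\bar\lambda<\frac{c}{2M^2},\tag{6}$$

*then it converges.*

**Proof.** We may assume that $V(x^k)\ne0$ for all $k$. Let $\xi:[0,\infty)\to K$ be the polygonal path with $\xi(k)=x^k$, affine on each $[k,k+1]$. We establish three claims.

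Step 1: A suitable rotation of $V$ has positive divergence and crosses the path in one direction only.

Step 2: The path has no self-intersections.

Step 3: Excursions of the path from a small disc stay close to that disc.

*Step 1.* Let $Q_\varphi$ be the rotation through $\varphi$, and let $J=Q_{\pi/2}$. Wherever $V$ is differentiable,

$$\operatorname{div}(Q_\varphi V)=\cos\varphi\,\operatorname{div}V+\sin\varphi\,\operatorname{div}(JV).$$

The left-hand side is at most $2M$ for every $\varphi$, so $(\operatorname{div}V)^2+(\operatorname{div}JV)^2\le4M^2$. By (6) we can define $0<\theta<\psi\le\pi/2$ by $\sin\theta=\bar\lambda M$ and $\sin\psi=c/(2M)$. Then $|\operatorname{div}JV|\le2M\cos\psi$, and therefore

$$\operatorname{div}(Q_{\pm\theta}V)\ge c_1:=2M\sin(\psi-\theta)>0\quad\text{almost everywhere.}\tag{7}$$

On the edge $[x^k,x^{k+1}]$ put $T=V(x^k)/\|V(x^k)\|$. Every point $y$ of this edge satisfies $\|V(y)-V(x^k)\|\le\sin\theta\,\|V(x^k)\|$. Thus $V(y)\ne0$, and $V(y)=\|V(y)\|Q_\varphi T$ for some $|\varphi|\le\theta$.

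Suppose that an arc $\gamma$ of the path is part of a simple closed polygon. The interior of the polygon lies on one side of $\gamma$, so the outer normal along $\gamma$ is $\nu=\sigma JT$, with a fixed sign $\sigma$. Along $\gamma$ we then have

$$\langle Q_{-\sigma\theta}V,\nu\rangle=\|V\|\sin(\sigma\varphi-\theta)\le0,\qquad\langle\sigma JV,\nu\rangle\ge\cos\theta\,\|V\|.\tag{8}$$

*Step 2.* The directions of consecutive edges differ by at most $\theta<\pi/2$, so $\xi$ is injective on each $[k,k+2]$. If $\xi$ is not injective, there is therefore a first time at which it returns to an earlier point. The resulting loop is a simple closed polygon, whose interior $\Omega$ lies in $K$. The divergence theorem, (7) and (8) give

$$c_1\operatorname{area}(\Omega)\le\int_{\partial\Omega}\langle Q_{-\sigma\theta}V,\nu\rangle\le0,$$

which is impossible.

*Step 3.* Fix $p\in K$ and $\varepsilon>0$. Let $\gamma=\xi([u,u'])$ be an *excursion*, meaning that $\|\xi-p\|$ equals $\varepsilon$ at $u<u'$ and exceeds $\varepsilon$ between them. Put $b=\max_{x\in\gamma}\|x-p\|$. We claim that

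$$b\le\varepsilon+C'\sqrt\varepsilon,\tag{9}$$

where $C'$ depends only on $M$, $c$, $\bar\lambda$ and $\max_K\|V\|$.

By Step 2, the arc $\gamma$ and the chord between its ends form a simple closed polygon. Let $\Omega\subset K$ be its interior. For $\varepsilon<s<b$, let $\Omega_s$ and $\gamma_s$ be the parts of $\Omega$ and $\gamma$ where $\|x-p\|>s$, and let $\Sigma_s$ be the part of $\Omega$ where $\|x-p\|=s$. Up to finitely many points, $\partial\Omega_s=\gamma_s\cup\Sigma_s$, a finite union of segments and circular arcs. Define

$$A(s)=\operatorname{area}(\Omega_s),\quad G(s)=\int_{\Omega_s}\|V\|,\quad g(s)=\int_{\Sigma_s}\|V\|,\quad I(s)=\int_{\gamma_s}\|V\|.$$

Polar coordinates give $G(s)=\int_s^bg$. Also $G(s)>0$, since $V$ does not vanish on $\gamma$. Apply the divergence theorem on $\Omega_s$, first to $Q_{-\sigma\theta}V$ and then to $\sigma JV$. By (7) and (8),

$$c_1A\le g,\qquad\cos\theta\;I\le2MA+g.\tag{10}$$

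The function equal to $\|V\|$ on $\Omega_s$ and to zero elsewhere has total variation at most $MA+I+g$. By the planar Sobolev inequality for BV functions [14, Section 5.6], its $L^2$ norm is at most an absolute constant $C_0$ times this number. The Cauchy–Schwarz inequality and (10) yield

$$G\le C_0A^{1/2}(MA+I+g)\le Cg^{3/2},\tag{11}$$

where $C$ depends only on $M$, $c_1$ and $\theta$. Since $G'=-g$ almost everywhere, (11) gives $(G^{1/3})'\le-\frac13C^{-2/3}$. Integrating over $(s,b)$ and using (11) again, we obtain

$$b-s\le3C^{2/3}G(s)^{1/3}\le3Cg(s)^{1/2}\le3C\Big(2\pi s\max_K\|V\|\Big)^{1/2}.$$

Letting $s\downarrow\varepsilon$ proves (9).

Finally, let $p$ be a cluster point of $\{x^k\}$. The path enters the open disc of radius $\varepsilon$ about $p$ at arbitrarily late times. After the first entry, each of its points outside the closed disc lies on an excursion. Hence $\limsup_k\|x^k-p\|\le\varepsilon+C'\sqrt\varepsilon$ for every $\varepsilon>0$, and $x^k\to p$. ■

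The bound (6) cannot be improved by more than a factor of two. Indeed, let $V(x)=MQ_\varphi x$ with $2M\cos\varphi=c$. For $\lambda=c/M^2$, the map $x\mapsto x-\lambda V(x)$ is a rotation other than the identity.

**Theorem 10** *On every regular inconsistent problem with $n=2$, Algorithm 6 converges under small relaxation.*

**Proof.** We may assume that $R\ge R_0$. Let $M$ be a Lipschitz constant of $V$ on $B_R$, take $c$ from Proposition 8, and choose $\bar\lambda<\min\{1,c/(2M^2)\}$. Lemma 3 keeps the iterates in $B_R$, and Theorem 9 applies. ■

With two inequalities the dimension is irrelevant, and the limit solves a minimax problem.

**Theorem 11** *On every regular inconsistent problem with $m=2$, Algorithm 6 converges under small relaxation, and the limit minimizes $\max\{\alpha_1r_1,\alpha_2r_2\}$ on $\mathbb R^n$.*

**Proof.** Let $K=B_R$ with $R\ge R_0$, and take $\bar\lambda\le1$, so that the iterates stay in $K$. Put

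$$\rho_i=\alpha_ir_i,\qquad\Phi=\max\{\rho_1,\rho_2\},\qquad d=|\rho_1-\rho_2|,\qquad q=d+\|V\|^2.$$

By (iii) and inconsistency, $\Phi$ attains a minimum $\Phi^*>0$ on $\mathbb R^n$. There are again three claims.

Step 1: $\Phi$ decreases along the iterates.

Step 2: Some cluster point $y$ minimizes $\Phi$.

Step 3: $x^k\to y$.

*Step 1.* We show that, for some $\kappa>0$ and sufficiently small $\bar\lambda$,

$$\rho_i(x-\lambda V(x))\le\Phi(x)-\kappa\lambda q(x)\qquad(x\in K,\ 0<\lambda\le\bar\lambda,\ i=1,2).\tag{12}$$

Choose $\bar\lambda$ so that each $\rho_i$ varies by at most $\Phi^*/4$ along any step. If $\rho_i(x)<\Phi^*/2$, the left-hand side of (12) is at most $\Phi(x)-\Phi^*/4$. This suffices, because $q$ is bounded on $K$.

Otherwise the step stays in the compact set $K\cap\{\rho_i\ge\Phi^*/4\}$. There the Hessian of $\rho_i$ is bounded, and $\mu_i=\|\nabla\rho_i\|/(2\rho_i)$ lies between two positive constants. Let $j$ be the other index. From $\|V-\rho_it_i\|^2=\rho_j^2$ we get

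$$\langle\nabla\rho_i,V\rangle=\mu_i\big(\|V\|^2+\rho_i^2-\rho_j^2\big).$$

For small $\bar\lambda$, Taylor's formula therefore gives

$$\rho_i(x-\lambda V)\le\rho_i-\lambda\mu_i(\rho_1+\rho_2)(\rho_i-\rho_j)-\tfrac12\lambda\mu_i\|V\|^2,$$

with the right-hand side evaluated at $x$. If $\rho_i\ge\rho_j$, its first two terms total at most $\Phi-\lambda\mu_i\Phi^*d$. If $\rho_i<\rho_j$, they total $\Phi-(1-\lambda\mu_i(\rho_1+\rho_2))d$, which is at most $\Phi-\lambda d$ for small $\bar\lambda$. This proves (12).

*Step 2.* By (12), $\sum_k\lambda_kq(x^k)<\infty$. Since $\sum_k\lambda_k=\infty$, some cluster point $y$ has $q(y)=0$. Thus $\rho_1(y)=\rho_2(y)=\Phi(y)>0$ and $t_1(y)=-t_2(y)$. A point $x$ with $\Phi(x)<\Phi(y)$ would satisfy $\langle t_i(y),x-y\rangle<0$ for both indices, by the strict form of (3). Hence $\Phi(y)=\Phi^*$.

*Step 3.* Since $\nabla\rho_i(y)\ne0$, there are $C_1>0$ and $\delta\in(0,\Phi^*)$ such that

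$$\rho_i(y-C_1s\,t_i(y))\le\Phi^*-s\qquad(0\le s\le\delta,\ i=1,2).$$

Let $x\in K$ and $d(x)\le\delta$. Then $\rho_i(x)\ge\Phi^*-d(x)>0$, so (3) applies to the point $y-C_1d(x)t_i(y)$ and gives $\langle t_i(x),x-y\rangle\ge-C_1d(x)$. It follows that

$$\langle V(x),x-y\rangle\ge-C_2d(x)$$

for some $C_2$. The left-hand side is bounded on $K$, so after enlarging $C_2$ this also holds when $d(x)>\delta$. Consequently,

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+(2C_2+1)\lambda_kq(x^k).$$

The last term is summable, so $\|x^k-y\|$ converges. Its limit is zero because $y$ is a cluster point. ■

The closest earlier results concern continuous time or vanishing steps. Smith [19] proved convergence of bounded solutions of smooth differential equations under a condition which, in the plane, amounts to contraction of area. For steps tending to zero, the work of Benaïm and Hirsch [5], [6], see also [4, Section 6], shows that the cluster points of an approximation to an area-decreasing planar flow form a connected set of equilibria. Theorem 9 gives a single limit, needs only a Lipschitz field, and allows constant steps of an explicit size. Its proof borrows two classical devices: the rotated vector fields of Duff [13], and the differential inequality behind De Giorgi's density estimates, see Giusti [15].

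## 4 Systems of convex Lipschitz inequalities with a prescribed field

We now prove converses to Proposition 8. The idea is to use badly violated constraints whose level surfaces are nearly flat. Their leading contributions to $V$ cancel, while small tilts of the surfaces are magnified by the long steps.

Fix a ball $B=B_R$ and an integer $s>n/2+1$. The Sobolev space $H^s(B)$ is then a Banach algebra, up to an equivalent norm, and embeds in $C(B)$, while $H^{s+1}(B)$ embeds in $C^2(B)$. For $a\ne0$, let $P_a$ be the orthogonal projection onto $a^\perp$.

**Definition 12 (Convexity on slices)** *A function $u\in C^2(B)$ is strictly $a$-convex if $\langle\nabla^2u(x)b,b\rangle>0$ for all $x\in B$ and all nonzero $b\in a^\perp$.*

Let $\mathcal A$ consist of the $n^2$ unit vectors $e_j$ and $(e_j\pm e_l)/\sqrt2$, $j<l$. Since $\sum_{a\in\mathcal A}aa^T=n\,\mathrm{Id}$,

$$\sum_{a\in\mathcal A}P_a=(n^2-n)\,\mathrm{Id}.\tag{13}$$

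**Lemma 13** *The bounded linear map $(v_a)_{a\in\mathcal A}\mapsto\sum_{a\in\mathcal A}P_a\nabla v_a$ from $H^{s+1}(B)^{\mathcal A}$ to $H^s(B)^n$ is onto.*

**Proof.** We first check that $S(\zeta)=\sum_{a\in\mathcal A}(P_a\zeta)(P_a\zeta)^T$ is positive definite for $\zeta\ne0$. Suppose that $\langle\eta,P_a\zeta\rangle=0$ for all $a\in\mathcal A$. The symmetric matrix

$$H=\langle\eta,\zeta\rangle\,\mathrm{Id}-\tfrac12(\eta\zeta^T+\zeta\eta^T)$$

then satisfies $\langle Ha,a\rangle=0$ for all $a\in\mathcal A$, so $H=0$. Taking the trace gives $\langle\eta,\zeta\rangle=0$, and then $H\zeta=0$ gives $\eta=0$. By homogeneity, $\|S(\zeta)^{-1}\|\le C\|\zeta\|^{-2}$.

Extend a given $Y\in H^s(B)^n$ to a periodic $H^s$ field on a large cube, with Fourier coefficients $\hat Y(\zeta)$. Define $\hat v_a(0)=0$ and

$$\hat v_a(\zeta)=-\mathrm i\,(P_a\zeta)^TS(\zeta)^{-1}\hat Y(\zeta)\qquad(\zeta\ne0).$$

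These are the coefficients of real functions $v_a\in H^{s+1}$ with $\sum_aP_a\nabla v_a=Y-\hat Y(0)$. By (13), it remains to add $\langle\hat Y(0),x\rangle/(n^2-n)$ to each $v_a$. ■

**Proposition 14** *Let $a_1,\dots,a_m$ be nonzero vectors with sum zero, let $u_i\in H^{s+1}(B)$ be strictly $a_i$-convex, and put*

$$W=\sum_{i=1}^mP_{a_i}\nabla u_i.\tag{14}$$

*Then $W$ is a uniform limit on $B$ of fields of regular inconsistent problems with $m$ convex functions, $\alpha_i=1/m$ and $L_i=\beta_i=1$. If $\mathcal A\subseteq\{a_1,\dots,a_m\}$, the field of some such problem equals $W$ on $B$.*

**Proof.** The construction has three parts.

Step 1: Extension of the $u_i$ to convex functions on $\mathbb R^n$.

Step 2: Definition of a family of problems.

Step 3: Expansion and correction of their fields.

*Step 1.* Adding a multiple of $\langle a_i,x\rangle^2$ to $u_i$ does not change (14). By the Schur complement criterion and compactness, a large multiple makes $\nabla^2u_i$ positive definite on $B$.

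Let $E:H^{s+1}(B)\to H^{s+1}(\mathbb R^n)$ be a bounded linear extension operator whose values are supported in $B_{2R}$. The Hessian of $Eu_i$ is positive definite on a neighborhood of $B$. Choose a smooth function $\omega$ with $\omega=0$ on $[0,R]$, $\omega''>0$ on $(R,\infty)$, and $\omega'$ bounded. The Hessian of $\omega(\|x\|)$ is positive definite outside $B$. Hence, for large $N$, the function

$$\tilde u_i(x)=Eu_i(x)+N\omega(\|x\|)+N$$

is at least one, is Lipschitz and coercive, and has a positive definite Hessian everywhere. For all $v=(v_1,\dots,v_m)$ in a small neighborhood of zero in $H^{s+1}(B)^m$, the functions $U_i=\tilde u_i+Ev_i$ are therefore $C^2$, convex, positive and coercive, with a common Lipschitz constant.

*Step 2.* For small $\tau>0$ define the convex functions

$$f_i(x)=\frac{m\|a_i\|}{\tau}+\tau\langle a_i,x\rangle+\tau^2U_i(x).\tag{15}$$

Uniformly in $v$, we have $\|\nabla f_i\|\le1$ and $\langle\nabla f_i,a_i\rangle\ge\tau\|a_i\|^2/2$ on $\mathbb R^n$. Thus $\nabla f_i$ never vanishes, and $f_i\to-\infty$ in the direction $-a_i$. Since $\sum_ia_i=0$, the sum $\sum_if_i$ is positive and coercive. With $\alpha_i=1/m$ and $L_i=\beta_i=1$, the problem is therefore regular and inconsistent.

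For small $\tau$ all the $f_i$ are positive on $B$. Using $\sum_ia_i=0$ once more, we can write the field on $B$ as

$$\Psi(\tau,v)=\sum_{i=1}^m\left[\frac{\|a_i\|t_i-a_i}{\tau}+\frac{\tau}{m}\big(\langle a_i,x\rangle+\tau U_i\big)t_i\right],\qquad t_i=\frac{a_i+\tau\nabla U_i}{\|a_i+\tau\nabla U_i\|}.\tag{16}$$

*Step 3.* Write $(1+z)^{-1/2}=1+z\chi(z)$, where $\chi$ is analytic for $|z|<1$ and $\chi(0)=-1/2$. Then

$$\frac{\|a_i\|t_i-a_i}{\tau}=\nabla U_i+(a_i+\tau\nabla U_i)\,z_i\,\chi(\tau z_i),\qquad z_i=\frac{2\langle a_i,\nabla U_i\rangle+\tau\|\nabla U_i\|^2}{\|a_i\|^2}.$$

For small $|\tau|$ the power series of $\chi(\tau z_i)$ converges in the Banach algebra $H^s(B)$. Hence $\Psi$ extends to an analytic map from a neighborhood of $(0,0)$ in $\mathbb R\times H^{s+1}(B)^m$ into $H^s(B)^n$, and

$$\Psi(0,v)=\sum_iP_{a_i}\nabla U_i=W+\sum_iP_{a_i}\nabla v_i.$$

Taking $v=0$ and letting $\tau\downarrow0$ proves the first assertion.

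If $\mathcal A\subseteq\{a_1,\dots,a_m\}$, then $D_v\Psi(0,0)$ is onto by Lemma 13. It is thus an isomorphism on the orthogonal complement of its kernel. The implicit function theorem gives $v(\tau)\to0$ with $\Psi(\tau,v(\tau))=W$ for all small $\tau$, and any sufficiently small $\tau>0$ yields the required problem. ■

**Theorem 15** *Let $W$ be a smooth vector field on $\mathbb R^n$, and let $B$ be a closed ball. Assume one of the following:*

*(a) $\operatorname{div}W=\Delta g$ on $B$, for a smooth function $g$ whose Hessian is positive definite on $B$;*

*(b) $n=2$ and $\operatorname{div}W>0$ on $B$.*

*Then some regular inconsistent problem, with finitely many convex Lipschitz functions, has a field equal to $W$ on $B$.*

**Proof.** After a translation, $B=B_R$. We bring $W$ to the form (14) in three stages.

Step 1: Matching the divergence.

Step 2: Approximating the rest by shears.

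Step 3: Removing the error.

*Step 1.* We choose smooth strictly $a$-convex functions $u_a$, $a\in\mathcal A$, such that

$$Z=W-\sum_{a\in\mathcal A}P_a\nabla u_a$$

is divergence-free on $B$. In case (a), take $u_a=g/(n^2-n)$ and use (13). In case (b), the set $\mathcal A$ has four elements. For each of them choose a unit vector $b\perp a$ and put

$$u_a(\eta a+\zeta b)=\frac14\int_0^\zeta(\zeta-\zeta')\,(\operatorname{div}W)(\eta a+\zeta'b)\,d\zeta'.$$

Then $\operatorname{div}(P_a\nabla u_a)=\langle\nabla^2u_a\,b,b\rangle=\frac14\operatorname{div}W>0$ on $B$, as required.

*Step 2.* Choose polynomial fields $Z^j\to Z$ in $C^{s+1}(B)$. Since $\operatorname{div}Z^j\to0$ in $C^s(B)$, the divergence-free polynomial fields

$$Z^j(x)-e_1\int_0^{x_1}(\operatorname{div}Z^j)(\zeta,x_2,\dots,x_n)\,d\zeta$$

converge to $Z$ in $C^s(B)$. By Proposition 5, each is a finite sum of shears $\langle a_l,x\rangle^{d_l}b_l$. For $\varepsilon>0$, the function

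$$w_l(x)=\langle a_l,x\rangle^{d_l}\langle b_l,x\rangle+\tfrac{\varepsilon}{2}\|x\|^2$$

is strictly $a_l$-convex, and $P_{a_l}\nabla w_l=\langle a_l,x\rangle^{d_l}b_l+\varepsilon P_{a_l}x$. Choosing first $j$ and then $\varepsilon$, we can make

$$Y=Z-\sum_lP_{a_l}\nabla w_l$$

as small as we wish in $H^s(B)^n$.

*Step 3.* By Lemma 13 and the open mapping theorem, $Y=\sum_{a\in\mathcal A}P_a\nabla v_a$ with $\|v_a\|_{H^{s+1}}\le C\|Y\|_{H^s}$, where $C$ depends only on $B$ and $s$. For small $Y$, each $u_a+v_a$ is still strictly $a$-convex, and on $B$

$$W=\sum_{a\in\mathcal A}P_a\nabla(u_a+v_a)+\sum_lP_{a_l}\nabla w_l.$$

Split every term $P_a\nabla u$ into $P_a\nabla(u/2)+P_{-a}\nabla(u/2)$. The directions now have sum zero and include $\mathcal A$, so Proposition 14 applies. ■

Orthogonal projections produce only gradients of convex functions. Case (a) shows that, with the steps of [9], an arbitrary smooth divergence-free field can be added to the gradient of any smooth strongly convex function.

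**Corollary 16** *Call a smooth field $W$ on $\mathbb R^n$ realizable on a set if it agrees there with the field of a regular inconsistent problem.*

*(i) $W$ is realizable on some neighborhood of a point $p$ if and only if $\operatorname{div}W(p)>0$.*

*(ii) For $n=2$, $W$ is realizable on a closed disc if and only if $\operatorname{div}W>0$ on that disc.*

*(iii) If $\operatorname{div}W$ is a positive constant, then $W$ is realizable on every ball.*

*(iv) For every smooth field $Y$ on $\mathbb R^{n-1}$ and every ball in $\mathbb R^n$, the field $W(y,z)=(Y(y),Nz)$ is realizable on that ball for all large $N$.*

**Proof.** Necessity in (i) and (ii) follows from Proposition 8 and the continuity of $\operatorname{div}W$. Sufficiency in (ii) is Theorem 15(b). For the remaining assertions we verify condition (a), recalling that on a ball every smooth function is the Laplacian of a smooth function.

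For (i), solve $\Delta g_0=\operatorname{div}W$ near $p$. Let $H$ be the trace-free part of $\nabla^2g_0(p)$, and put $g(x)=g_0(x)-\frac12\langle Hx,x\rangle$. Then $\Delta g=\Delta g_0$, and $\nabla^2g(p)$ is a positive multiple of the identity. For (iii), take a positive multiple of $\|x\|^2$. For (iv), solve $\Delta g_0=\operatorname{div}Y$ on the ball and take $g=g_0+N\|x\|^2/(2n)$. ■

For example, the negative of the Lorenz field,

$$W(x)=\big(10(x_1-x_2),\ x_2-28x_1+x_1x_3,\ \tfrac83x_3-x_1x_2\big),$$

has divergence $41/3$. On any prescribed ball, Euler's scheme for the Lorenz equations is thus exactly Algorithm 6 for a finite system of convex inequalities. By (iv), Euler's scheme for an arbitrary smooth system occurs in the same way on a hyperplane, one dimension higher.

These constructions give no bound on the number of functions. Our last theorem shows that three functions in three dimensions already defeat every admissible choice of relaxation parameters.

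**Theorem 17** *For all $m\ge3$ and $n\ge3$, there are a regular inconsistent problem with $m$ convex Lipschitz functions on $\mathbb R^n$ and a nonempty open set of starting points from which every sequence of Algorithm 6 satisfies $\inf_k\|V(x^k)\|>0$. In particular, none of these sequences converges.*

**Proof.** We argue in three steps.

Step 1: An explicit field $W$ is a limit of fields of problems with $m$ functions.

Step 2: The field $-W$ points toward a closed curve on which it does not vanish.

Step 3: The iterates of a nearby problem are trapped near that curve.

*Step 1.* Write $x=(x_1,x_2,x_3,w)$ with $w\in\mathbb R^{n-3}$. Put $h=x_1^2+x_2^2-1$ and $\ell=x_3-x_1$, and define

$$W(x)=(x_2+x_1h-2\ell,\ -x_1,\ x_2+18\ell,\ w).\tag{17}$$

Differentiation shows that $W=P_{e_1}\nabla u_1+P_{e_2}\nabla u_2$, where

$$\begin{aligned}u_1&=-x_1x_2-16x_1x_3+7x_3^2+\tfrac12\|w\|^2,\\u_2&=x_1x_2+x_2x_3+\tfrac14x_1^4+\tfrac12x_1^2x_2^2+\tfrac12(x_1-2x_3)^2.\end{aligned}$$

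The function $u_1$ is convex for fixed $x_1$, and $u_2$ is convex for fixed $x_2$. Put $a_1=e_1$ and $a_2=e_2$, and for $3\le i\le m$ put $a_i=-(e_1+e_2)/(m-2)$ and $u_i=0$. Adding $\varepsilon\|x\|^2$, with $\varepsilon>0$ arbitrarily small, makes each $u_i$ strictly $a_i$-convex. By Proposition 14, on any ball $W$ is a uniform limit of fields of regular inconsistent problems with $m$ convex functions and $L_i=\beta_i=1$.

*Step 2.* Let $\Gamma$ be the ellipse $\{h=0,\ \ell=0,\ w=0\}$. On $\Gamma$ we have $W=(x_2,-x_1,x_2,0)\ne0$. Put

$$\Lambda=\tfrac14(1+x_1x_2)h^2+\tfrac12\ell^2+\tfrac12\|w\|^2.$$

From (17),

$$\begin{aligned}\langle W,\nabla h\rangle&=2x_1(x_1h-2\ell),\qquad\langle W,\nabla\ell\rangle=20\ell-x_1h,\\\langle W,\nabla(x_1x_2)\rangle&=x_2^2-x_1^2+x_2(x_1h-2\ell).\end{aligned}$$

Therefore

$$\begin{aligned}\langle W,\nabla\Lambda\rangle={}&\Big[x_1^2(1+x_1x_2)+\tfrac14(x_2^2-x_1^2)+\tfrac14x_2(x_1h-2\ell)\Big]h^2\\&-x_1(3+2x_1x_2)h\ell+20\ell^2+\|w\|^2.\end{aligned}$$

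On $\Gamma$ we have $|x_1x_2|\le1/2$. There the bracket is at least $1/4$, and the coefficient of $h\ell$ is at most $4$ in absolute value. The form $\frac14h^2-4|h\ell|+20\ell^2$ is positive definite. By continuity, for small $\delta>0$, the compact set

$$O=\{x\mid h^2+\ell^2+\|w\|^2\le\delta^2\}$$

contains no zero of $W$, and both $\Lambda$ and $\langle W,\nabla\Lambda\rangle$ are positive on $O\setminus\Gamma$.

*Step 3.* Choose $\eta>0$ with $2\eta<\min_{\partial O}\Lambda$, and let $F=\{x\in O\mid\Lambda(x)\le2\eta\}$. This is a compact neighborhood of $\Gamma$ in the interior of $O$. By Steps 1 and 2, one of the problems of Step 1 has a field $V$ with

$$V\ne0\ \text{ on }F,\qquad\langle V,\nabla\Lambda\rangle>0\ \text{ on }F\cap\{\Lambda\ge\eta\}.$$

By compactness and Taylor's formula, there is a $\lambda^*\in(0,2]$ with the following properties, for all $x\in F$ and $0<\lambda\le\lambda^*$. The point $x-\lambda V(x)$ lies in $O$. The step does not increase $\Lambda$ if $\Lambda(x)\ge\eta$, and increases it by at most $\eta$ otherwise. Hence $x-\lambda V(x)\in F$.

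Now multiply every $f_i$ by $\lambda^*/2$, keeping $L_i=\beta_i=1$. The problem remains regular and inconsistent, and its field is multiplied by $\lambda^*/2$. For this problem, every sequence of Algorithm 6 that starts in $F$ remains in $F$, where the field is bounded away from zero. Since a limit would have to be an equilibrium, no such sequence converges. ■

Theorems 10, 11 and 17 together show that, for fixed $m,n\ge2$, Algorithm 6 converges under small relaxation on all regular inconsistent problems if and only if $\min\{m,n\}=2$. We do not know whether the planar convergence theorem has an analogue for the nondifferentiable functions allowed in [9], or which positive divergences are realizable on a whole ball when $n\ge3$.
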